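\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cK}{\mathcal K}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ut}{\underline t}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Orders of Convergence of Average Marking\\[1mm]
for 1D Diffusion-Reaction Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive damped block Newton (AdBN) method of Cai, Doktorova, Falgout, and Herrera, and the adaptive finite element method with which they compare it, refine every element whose error indicator is at least the arithmetic mean. We show that this rule is not rate optimal and determine how much it loses. We use an equilibrated flux indicator and consider piecewise smooth solutions $u$ with non-vanishing second derivative and with a power singularity or interfaces in general position. Let $a$ be the diffusion coefficient. Under two conditions on $a^{1/2}|u''|$, both valid when its level sets have measure zero, the finite element iterates converge with order exactly $\min\{1,\max\{1/2,s/\omega\}\}$. Here $s$ is the exponent of the singularity and $\omega$ is the rotation number of a circle map. We prove the sharp bounds $1/2\le\omega\le 2/3$. The worst order in this class is therefore $1/2$ for power singularities and $3/4$ for interfaces. Both are attained, whereas marking by the root mean square gives order one.

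We also construct a medium with infinitely many layers on which AdBN itself, run with the same indicator from a fine dyadic mesh and with zero redistribution tolerance, has order $3/4$. In a further example, the finite element method has order $3/4$ with the projection-based ZZ indicator.
\end{abstract}

\section{Introduction}

A shallow ReLU network with $n$ free breakpoints can approximate non-smooth solutions of one-dimensional diffusion-reaction problems with energy error $\mathcal O(n^{-1})$. To compute such approximations, Cai, Doktorova, Falgout, and Herrera \cite{CDFH1,CDFH2} introduced a damped block Newton (dBN) method whose iterations cost $\mathcal O(n)$; see \cite{CH} for a semi-linear extension and for local convergence. Since dBN may stop at a poor local minimum, they combine it with adaptive neuron enhancement \cite{LCC} in order to bring the order closer to one. The resulting AdBN method adds a neuron at the midpoint of each element whose error indicator is at least the average of all indicators. This \emph{average marking} also drives the adaptive finite element method (aFEM) that serves as the benchmark in \cite{CDFH2}.

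Average marking has no parameter to tune. It always selects the largest indicator, so it belongs to the rules covered by the plain convergence theory of \cite{MSV}. Optimal orders are known for other rules: see \cite{BV} for early work in one dimension, \cite{Ste} for bulk marking, \cite{DKS} for a modified maximum marking, and \cite{Li} for maximum marking. On the negative side, \cite{DK} gives an abstract example in which bulk marking with too large a parameter is suboptimal. Thresholds based on statistics of the indicators are compared numerically in \cite{Wege}. We know of no earlier result on the order of convergence of average marking.

This paper asks whether the numerical evidence in \cite{CDFH2} can be turned into a theorem giving order one. The answer is negative, and the loss can be computed. We work with an equilibrated flux indicator. It is asymptotically exact on every element for the problems considered, so the loss is caused by the marking alone. These problems have piecewise smooth solutions with $|u''|$ bounded away from zero, and an element of length $h$ at the worst singularity carries an error of about $h^s$. For an interface in general position, $s=1/2$. Assume, for instance, that the level sets of $a^{1/2}|u''|$ have measure zero. Then the error of aFEM with $n$ elements is $n^{-\varrho+o(1)}$, where
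\begin{equation}\label{order}
\varrho=\min\Big\{1,\ \max\Big\{\frac12,\ \frac{s}{\omega}\Big\}\Big\}
\qquad\text{and}\qquad \frac12\le\omega\le\frac23
\end{equation}
(Theorems~\ref{t:omega} and \ref{t:main}). The number $\omega$ depends only on the distribution of $a^{1/2}|u''|$.

The reason for \eqref{order} is as follows. The element at the singularity is bisected at most once per step, so after $\ell$ steps its error is still at least about $2^{-s\ell}$. This error may dominate the sum of the squared indicators and yet be negligible in their plain sum. The marking then refines the smooth part at a pace of its own. Successive thresholds follow the orbit of a monotone circle map, and the number of elements grows like $2^{\omega\ell}$, where $\omega$ is the rotation number of that map. The singularity slows this growth only when its error reaches $n^{-1/2}$. The bounds on $\omega$ come from an integral identity for the map and two extremal arguments on the circle, which adapt ideas from \cite{CSS} and \cite{Kat}.

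The worst cases are elementary. A singularity $x^{\lambda}$ with $1/2<\lambda<3/4$ gives order $1/2$. The equation $-(au')'=1$ with three materials $a=4,2,1$ of lengths $5:4:3$ gives order $3/4$, and no interface problem in our class is worse. Moving the breakpoints does not always help. After rearranging these materials into layers that accumulate at an endpoint, and starting from a fine dyadic mesh, every iterate is a local minimizer of the Ritz functional. AdBN with our indicator and zero redistribution tolerance then has order $3/4$ as well (Theorem~\ref{t:adbn}). For all these problems, replacing the average by the root mean square gives order one (Proposition~\ref{p:rms}).

Section~\ref{s:method} recalls the adaptive methods, and Section~\ref{s:class} describes the class of problems. The circle map is studied in Section~\ref{s:map}, and \eqref{order} is proved in Section~\ref{s:order}. Section~\ref{s:ex} contains the examples. One of them uses the projection-based indicator of \cite{CDFH2} and is analyzed in Appendix~\ref{s:app}.

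\section{Adaptive Ritz Methods for Diffusion-Reaction Problems}\label{s:method}

On $I=(0,1)$, we study
\begin{equation}\label{pde}
-(au')'+ru=f,\qquad u(0)=\alpha,\quad u(1)=\beta,
\end{equation}
with $a,r\in L^\infty(I)$, $a\ge a_0>0$, and $r\ge0$. To allow a singularity at the origin, we ask only that $f\in L^1_{\rm loc}((0,1])$ and that $F(x)=\int_x^1f$ belong to $L^2(I)$. Fix a penalty $\gamma>0$. Up to an additive constant, the functional of \cite{CDFH2} is
\[
J(v)=\frac12\int_0^1\big(a(v')^2+rv^2\big)\,dx-\int_0^1Fv'\,dx+\frac\gamma2\big(v(1)-\beta\big)^2 .
\]
Throughout, $u$ is the minimizer of $J$ over $\{v\in H^1(I):v(0)=\alpha\}$. If $u'(1)=0$, then $u(1)=\beta$ and the penalty causes no error. The energy norm $\|\cdot\|_a$ is induced by $a(v,z)=\int_0^1(av'z'+rvz)\,dx+\gamma v(1)z(1)$.

Let $\cK_0$ be a uniform partition with mesh size $h_0$. Given a partition $\cK_\ell$ with $n_\ell$ elements and breakpoints $b_i$, let
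\[
u_\ell(x)=\alpha+c_0x+\sum_{i=1}^{n_\ell-1}c_i\max\{0,x-b_i\}
\]
minimize $J$ over the linear parameters $c_i$, and put $e_\ell=\|u-u_\ell\|_a$. Given indicators $\xi_K$, average marking selects the elements with
\begin{equation}\label{mark}
\xi_K\ge t_\ell,\qquad\text{where}\quad t_\ell=\frac1{n_\ell}\sum_{K\in\cK_\ell}\xi_K .
\end{equation}
The aFEM bisects them to obtain $\cK_{\ell+1}$. The AdBN method additionally applies dBN to the breakpoints before computing the indicators; we return to it in Section~\ref{s:adbn}. Both loops are run indefinitely. We say that the \emph{order} is $\varrho$ if $\log(1/e_\ell)/\log n_\ell\to\varrho$.

For a recovered flux $\hat p$, consider the indicator
\begin{equation}\label{zz}
\Big(\|a^{-1/2}(\hat p-au_\ell')\|_{L^2(K)}^2+h_K^2\|-\hat p'+ru_\ell-f\|_{L^2(K)}^2\Big)^{1/2},
\end{equation}
where $h_K$ is the length of $K$. In \cite{CDFH2}, $\hat p$ is the projection of $au_\ell'$ onto the continuous piecewise linear functions.\footnote{The residual is printed there as $-G'(a^2u_n')+u_n-f$, with $G$ the projection. We use the residual of \eqref{pde} and take $G$ to be the $L^2$ projection.} That choice requires $f\in L^2(I)$ and is treated in Section~\ref{s:proj}. Everywhere else, $\hat p$ is the equilibrated flux
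\[
p_\ell(x)=\int_x^1(f-ru_\ell)\,dy+\gamma\big(\beta-u_\ell(1)\big).
\]
The second term in \eqref{zz} then vanishes, so that
\begin{equation}\label{xi}
\xi_K=\|a^{-1/2}(p_\ell-au_\ell')\|_{L^2(K)} .
\end{equation}
The exact flux $p=au'$ is given by the formula for $p_\ell$ with $u$ in place of $u_\ell$. Define
\[
\osc_K(g)=\min_{c\in\R}\|a^{1/2}(g-c)\|_{L^2(K)}\qquad\text{and}\qquad \zeta_K=\osc_K(u').
\]
The local best error $\zeta_K$ is monotone with respect to inclusion. Constants $c,C>0$ may depend on the problem and on $h_0$, but not on $\ell$, and $\asymp$ denotes two-sided bounds with such constants. The following estimates are of the classical Prager--Synge type \cite{PS}.

\begin{lemma}\label{l:ind}
We have $\int_K(p_\ell-au_\ell')\,dx=0$ and $\xi_K=\osc_K(p_\ell/a)$ for $K\in\cK_\ell$. Moreover,
\begin{gather}
\sum_{K\in\cK_\ell}\zeta_K^2\le e_\ell^2\le\sum_{K\in\cK_\ell}\xi_K^2,\label{rel}\\
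\|p_\ell-p\|_{W^{1,\infty}(I)}\le Ce_\ell,\qquad
|\xi_K-\zeta_K|\le Ce_\ell\big(h_K^{3/2}+\osc_K(1/a)\big).\label{pert}
\end{gather}
\end{lemma}

\begin{proof}
For $v\in H^1(I)$ with $v(0)=0$, we have $a(u-u_\ell,v)=\int_0^1(p_\ell-au_\ell')v'\,dx$. Taking for $v'$ the characteristic function of $K$ proves the first claim. Hence $u_\ell'|_K$ is the $a$-weighted mean of $p_\ell/a$, which proves the second. Taking $v=u-u_\ell$ gives the upper bound in \eqref{rel}, and the lower bound follows from the definition of $\zeta_K$. The identity $p_\ell-p=\int_x^1r(u-u_\ell)\,dy+\gamma(u-u_\ell)(1)$ gives the first bound in \eqref{pert}. The second follows from $|\xi_K-\zeta_K|\le\osc_K((p_\ell-p)/a)$ on comparing $p_\ell-p$ with its value at one point of $K$.
\end{proof}

\section{A Class of Non-smooth Problems}\label{s:class}

This section isolates the properties of the local errors that the analysis needs and verifies them for piecewise smooth problems.

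A \emph{cell} is a closed interval obtained from an element of $\cK_0$ by repeated bisection. Let $D_k(K)$ be the set of the $2^k$ cells obtained by bisecting $K$ uniformly $k$ times. Where $u$ is smooth, $\zeta_K$ is close to $wh_K^{3/2}$, with
\[
w=(a/12)^{1/2}\,|u''| .
\]
A bisection divides this quantity by
\[
Q=2^{3/2}.
\]

\begin{hypothesis}\label{hyp}
The function $w$ is bounded below by a positive constant, $w^{2/3}\in L^1(I)$, and $\log_Qw$ is not almost everywhere constant modulo $1$. There are a number $s>0$ and a non-empty finite set $Z\subset[0,1]$ with the following properties. Call a cell \emph{singular} if it meets $Z$ and \emph{regular} otherwise. Then, for all sufficiently small cells:
\begin{itemize}
\item[(H1)] If $K$ is regular, then $\zeta_K\asymp w(x)h_K^{3/2}$ for a.e.\ $x\in K$. For each $\eta>0$ there is a neighborhood $U$ of $Z$ with $\int_Uw^{2/3}\le\eta$ such that $|\zeta_K/(w(x)h_K^{3/2})-1|\le\eta$ for a.e.\ $x\in K\setminus U$, once $h_K$ is small enough in terms of $\eta$.
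\item[(H2)] The largest $\zeta_K$ among the singular cells of length $h$ is at most $Ch^s$ and at least $h^{s+o(1)}$.
\item[(H3)] If $K$ is singular and $k\ge0$, then
\[
\sum_{K'\in D_k(K)}\zeta_{K'}\le C\zeta_K^{2/3}2^{-k\min\{s,1/3\}},\qquad
\Big(\sum_{K'\in D_k(K)}\zeta_{K'}^2\Big)^{1/2}\le C\zeta_K^{2/3}2^{-k\min\{s,2/3\}} .
\]
\item[(H4)] $h_K^{3/2}+\osc_K(1/a)\le C\zeta_K$.
\end{itemize}
\end{hypothesis}

The condition on $\log_Qw$ excludes only the case in which almost all values of $w$ lie in one geometric progression with ratio $Q$. We say that $z\in I$ is \emph{in general position} if $\dist(z,h\Z)=h^{1+o(1)}$ as $h=2^{-k}h_0\to0$. This holds for almost every $z$, by the Borel--Cantelli lemma, and for every rational $z$ that is not an endpoint of a cell.

\begin{proposition}\label{p:class}
Let $\Gamma\subset I$ be finite and $0<\kappa\le3/2$. On each component of $(0,1]\setminus\Gamma$, assume that $a$ is Lipschitz, that $u''$ is continuous, and that $|u''(x)|\asymp x^{\kappa-3/2}$. Assume that every jump point $z$ of $a$ is in general position and has $p(z)\ne0$, and that $\log_Qw$ is not a.e.\ constant modulo $1$. Then Hypothesis~\ref{hyp} holds, with $s=\kappa$ if $a$ is continuous and $s=\min\{\kappa,1/2\}$ otherwise.
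\end{proposition}

\begin{proof}
Let $Z$ consist of $0$ and the jump points of $a$. A regular cell $K$ has distance at least $h_K$ from $0$, so $w$ varies by a bounded factor on it. Since $u'=p/a$ is absolutely continuous on $K$, the Poincar\'e inequality gives $\zeta_K\le Cw(x)h_K^{3/2}$. If $K$ is small, then $u''$ has a fixed sign on one half of $K$, which gives the reverse bound. Uniform continuity gives the rest of (H1), with $U$ a small neighborhood of $\Gamma\cup\{0\}$.

For $K=[0,h]$, Minkowski's inequality yields $\|u'-u'(h)\|_{L^2(K)}\le\int_0^hy^{1/2}|u''(y)|\,dy\le Ch^\kappa$. Together with the lower bound on $[h/2,h]$, this shows that $\zeta_K\asymp h^\kappa$. For $1\le m\le2^k$ and $0<\lambda\le\kappa$, the $m$-th cell $K'$ of $D_k(K)$ therefore satisfies
\[
\zeta_{K'}\le Ch^\kappa(m2^{-k})^\kappa m^{-3/2}\le C\zeta_K2^{-\lambda k}m^{\lambda-3/2}.
\]
The last factor is summable for $\lambda\le1/3$ and square summable for $\lambda\le2/3$. As $\zeta_K$ is bounded, (H3) follows for this cell.

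Let $K$ contain a jump point $z$, and put $d_K=\dist(z,\partial K)=h_K^{1+o(1)}$. Near $z$, both $u'$ and $1/a$ are the sum of a Lipschitz function and a non-zero multiple of a step function. Hence $\zeta_K\asymp\osc_K(1/a)\asymp d_K^{1/2}$. Only one cell of $D_k(K)$ is singular, so
\[
\sum_{K'\in D_k(K)}\zeta_{K'}\le Ch_K^{1/2}2^{-k/2}\le C\zeta_K^{2/3}2^{-k/2}.
\]
This implies both bounds in (H3), because $s\le1/2$ in the presence of a jump. The estimates above also give (H2). They give (H4) as well, since $\osc_K(1/a)\le Ch_K^{3/2}$ on cells without a jump.
\end{proof}

Hypothesis~\ref{hyp} is assumed from here to the end of Section~\ref{s:order}. The next lemma follows the argument of \cite{MSV}.

\begin{lemma}\label{l:conv}
Suppose that an element with the largest indicator is bisected at every step. Then $e_\ell$ tends to zero, and so do the maxima over $K\in\cK_\ell$ of $\xi_K$, of $h_K$, and of $|\xi_K/\zeta_K-1|$.
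\end{lemma}

\begin{proof}
The trial spaces are nested, so $u_\ell$ converges in $H^1(I)$ and $p_\ell/a$ converges in $L^2(I)$. A cell is bisected at most once, so the lengths of the marked elements tend to zero. Since $\xi_K\le\|a^{-1/2}p_\ell\|_{L^2(K)}$, we get $\max\xi_K\to0$. For $\delta>0$ and smooth $g$, separating the elements longer than $\delta$ from the others gives
\[
\sum_K\xi_K^2\le\delta^{-1}\max_K\xi_K^2+C\|p_\ell/a-g\|_{L^2(I)}^2+C\delta^2\|g'\|_{L^2(I)}^2 .
\]
Choosing $g$ close to the limit of $p_\ell/a$ and then $\delta$ small, we obtain $e_\ell\to0$ from \eqref{rel}. The remaining claims follow from (H4), \eqref{rel}, and \eqref{pert}.
\end{proof}

\section{The Threshold Map}\label{s:map}

This section studies the map that takes one threshold to the next when the indicators equal $wh^{3/2}$ and the singular elements are ignored.

For $t>0$, let $H_t(x)$ be the largest $h\in h_02^{\Z}$ with $w(x)h^{3/2}<t$. Then $t/Q\le wH_t^{3/2}<t$. The number of elements, the sum of the indicators, and their average are modeled by
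\[
N(t)=\int_0^1H_t^{-1}\,dx,\qquad S(t)=\int_0^1wH_t^{1/2}\,dx,\qquad \Phi(t)=\frac{S(t)}{N(t)} .
\]
The integrands satisfy
\begin{equation}\label{dens}
H_t^{-1}\asymp w^{2/3}t^{-2/3}\qquad\text{and}\qquad wH_t^{1/2}\asymp w^{2/3}t^{1/3}.
\end{equation}
Since $H_t$ is non-decreasing in $t$ and $H_{Qt}=2H_t$, the map $\Phi$ is non-decreasing, and
\[
\Phi(Qt)=Q\Phi(t),\qquad t/Q\le\Phi(t)<t .
\]

\subsection{Rotation Number}

A \emph{lift} is a non-decreasing map $\chi:\R\to\R$ with $\chi(y+1)=\chi(y)+1$. Powers of maps denote iterates. Every lift, continuous or not, has a rotation number $\rot\chi=\lim\chi^k(y)/k$ \cite{RT}. The oscillation of $\chi^k(y)-y$ is at most one, and $k\rot\chi$ lies between its infimum and its supremum. Thus $|\chi^k(y)-y-k\rot\chi|\le1$.

To absorb small errors, we define for $\epsilon\in\R$
\[
\Phi_\epsilon(t)=Q^\epsilon\Phi(Q^\epsilon t),\qquad
\psi_\epsilon(y)=1+\log_Q\Phi_\epsilon(Q^y),\qquad
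\omega(\epsilon)=1-\rot\psi_\epsilon .
\]
Writing $\psi=\psi_0$, we have $\psi_\epsilon(y)=\psi(y+\epsilon)+\epsilon$ and
\begin{equation}\label{orbit}
Q^{-1-k\omega(\epsilon)}\,t\le\Phi_\epsilon^k(t)\le Q^{1-k\omega(\epsilon)}\,t .
\end{equation}
The function $\omega(\epsilon)$ is non-increasing. Put
\[
\omega_-=\lim_{\epsilon\downarrow0}\omega(\epsilon)\ \le\ \omega=\omega(0)\ \le\ \omega_+=\lim_{\epsilon\uparrow0}\omega(\epsilon).
\]
We call $\omega$ the rotation number of $\Phi$, and say that it is \emph{stable} if $\omega_-=\omega_+$. A change of $h_0$ conjugates $\Phi$ by a dilation, so these numbers depend only on the distribution of $w$.

\begin{remark}\label{r:stable}
If $\Phi$ is continuous at every point of one orbit $\{\Phi^k(t)\}_{k\ge0}$, then $\Phi_\epsilon^k(t)\to\Phi^k(t)$ as $\epsilon\to0$ for each $k$, and \eqref{orbit} shows that $\omega$ is stable. If all level sets of $w$ have measure zero, then $\Phi$ is continuous everywhere by dominated convergence, and the condition on $\log_Qw$ in Hypothesis~\ref{hyp} holds automatically.
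\end{remark}

\subsection{Bounds for the Rotation Number}

Set
\[
\mu=2\sqrt2-2\qquad\text{and}\qquad W(d)=\frac{Q^d}{Q^d+\mu}.
\]
Since $\mu<1$ and $Q+\mu=2(1+\mu)$, the derivative $W'$ is positive and strictly decreasing on $[0,1]$, and
\begin{equation}\label{W}
W'(0)=\sqrt2\,W'(1),\qquad \int_0^1W(y)\,dy=\log_Q2=\frac23 .
\end{equation}
For a lift $\chi$, let $A(\chi)=\int_0^1W(\chi(y)-y)\,dy$. The value of $A(\psi)$ turns out to be the same for all problems.

\begin{lemma}\label{l:area}
We have $A(\psi)=2/3$. Moreover, $\psi(y)-y$ stays in a compact subset of $(0,1)$.
\end{lemma}

\begin{proof}
For fixed $x$, consider $Qw(x)H_t(x)^{1/2}+\mu t/H_t(x)$ as a function of $t$. The value $H_t(x)$ jumps from $h$ to $2h$ at $t=Qw(x)h^{3/2}$. There the function changes by $Qw(x)h^{1/2}(\sqrt2-1-\mu/2)=0$. It is therefore continuous and piecewise linear, with slope $\mu/H_t(x)$. Integrating over $x$ shows that
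\[
V(t)=QS(t)+\mu tN(t)
\]
is locally Lipschitz, with $V'=\mu N$ almost everywhere. Also, $V(Qt)=\sqrt2\,V(t)$. With $t=Q^y$, we obtain
\[
\frac13=\log_Q\frac{V(Q)}{V(1)}=\int_0^1\frac{\mu t}{Q\Phi(t)+\mu t}\,dy=\int_0^1\big(1-W(\psi(y)-y)\big)\,dy .
\]

For the second claim, choose $\delta>0$ and two sets of positive measure such that the values of $\log_Qw$ on one set are at distance at least $2\delta$, modulo $1$, from those on the other. For each $y$, on at least one of the sets, $\log_Q(wH_t^{3/2})$ lies in $[y-1+\delta,y-\delta]$. Now $\Phi(t)$ is the mean of $wH_t^{3/2}\in[t/Q,t)$ for the probability density $H_t^{-1}/N(t)$. By \eqref{dens}, both sets have probability bounded below uniformly in $t$. Hence $\Phi(t)/t$ stays away from $1/Q$ and from $1$.
\end{proof}

We view a lift as a directed graph on the circle, with an edge from $x$ to each point of $(x,\chi(x)]$. Part (a) of the next lemma compares the edges across a cut with the non-adjacent pairs, as Chudnovsky, Seymour, and Sullivan \cite{CSS} do for digraphs without short cycles. Part (b) uses Katona's argument for intersecting arcs \cite{Kat}.

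\begin{lemma}\label{l:extremal}
For each $\delta\in(0,1/2)$ there is $c_\delta>0$ with the following property. Let $\chi$ be a lift whose displacement $d(y)=\chi(y)-y$ takes values in $[\delta,1]$.
\begin{itemize}
\item[(a)] If $\chi^3(y)<y+1$ for all $y$, then $A(\chi)\le2/3-c_\delta$.
\item[(b)] If $\chi^2(y)>y+1$ for all $y$, then $A(\chi)\ge2/3+c_\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $m=\inf d\ge\delta$. After conjugating by a translation, we may assume that $d(0)\le1.1\,m$. Call a pair $0\le x<y<1$ \emph{forward} if $y\le\chi(x)$ and \emph{backward} if $x+1\le\chi(y)$. No pair is both, because $\chi^2(x)\le\chi^3(x)<x+1$. Let $B$ be the set of backward pairs, and let $O$ be the set of pairs of neither kind. We have
\[
A(\chi)=W(0)+\int_0^1\!\!\int_x^{\chi(x)}W'(y-x)\,dy\,dx,\qquad
\frac23=W(0)+\int_0^1\!\!\int_x^{1}W'(y-x)\,dy\,dx .
\]
The forward pairs cancel in the difference. By \eqref{W},
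\begin{align*}
A(\chi)-\frac23&=\iint_B\big(W'(1+x-y)-W'(y-x)\big)-\iint_OW'(y-x)\\
&\le W'(1)\big((\sqrt2-1)|B|-|O|\big).
\end{align*}
A backward pair satisfies $x+1\le\chi(1)=1+d(0)$, so $|B|\le1.1\,m$. Next, let $x\in[0,1)$ and $\chi(x)<y\le\chi^2(x)$. Then $y<x+1$ and $\chi(y)\le\chi^3(x)<x+1$, so $x$ and $y \bmod 1$ form a pair in $O$. Each pair arises at most twice in this way. Hence $2|O|\ge\int_0^1d(\chi(x))\,dx\ge m$. Since $1.1(\sqrt2-1)<0.46$, we get $A(\chi)\le2/3-0.04\,W'(1)\delta$.

(b) Let $E(\lambda)$ be the measure of $\{y\in[0,1):d(y)>\lambda\}$. Then
\begin{equation}\label{cake}
A(\chi)-\frac23=\int_0^1W'(\lambda)\big(E(\lambda)-1+\lambda\big)\,d\lambda .
\end{equation}
Fix $0<\lambda<1/2$, and regard $X_\lambda=\{y:d(y)\le\lambda\}$ as a subset of $\R/\Z$. For $y\in X_\lambda$ we have
\begin{equation}\label{far}
\chi(y+\lambda)\ge\chi^2(y)>y+1 ,
\end{equation}
that is, $d(y+\lambda)>1-\lambda$. Thus $E(1-\lambda)\ge|X_\lambda|=1-E(\lambda)$. Pairing $\lambda$ with $1-\lambda$ in \eqref{cake} gives
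\[
A(\chi)-\frac23\ge\int_0^{1/2}\big(W'(\lambda)-W'(1-\lambda)\big)\big(\lambda-|X_\lambda|\big)\,d\lambda .
\]
If $y\in X_\lambda$ and $y+\lambda\le y'\le y+1-\lambda$, then \eqref{far} gives $\chi(y')>y'+\lambda$, so $y'\notin X_\lambda$. Consequently, $X_\lambda$ lies in the arc $(y-\lambda,y+\lambda)$ around any of its points $y$, and it contains at most one of $x$ and $x+\lambda$ for each $x$. Hence $|X_\lambda|\le\lambda$. Finally, $X_\lambda$ is empty for $\lambda<\delta$. The last integral is therefore at least $\int_0^\delta(W'(\lambda)-W'(1-\lambda))\lambda\,d\lambda>0$.
\end{proof}

\begin{theorem}\label{t:omega}
Under Hypothesis~\ref{hyp}, $\ 1/2\le\omega_-\le\omega_+\le2/3$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:area}, there is $\delta\in(0,1/2)$ such that, for small $|\epsilon|$, the displacement of $\psi_\epsilon$ lies in $[\delta,1]$ and $|A(\psi_\epsilon)-2/3|<c_\delta$. Lemma~\ref{l:extremal} then provides points $y$ and $y'$ with $\psi_\epsilon^3(y)\ge y+1$ and $\psi_\epsilon^2(y')\le y'+1$. Iterating these inequalities gives $1/3\le\rot\psi_\epsilon\le1/2$.
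\end{proof}

\begin{remark}
Both bounds are sharp. The upper one is attained in Section~\ref{s:interface}. If $\log_Qw$ takes exactly two values modulo $1$, then the average always separates the two groups of elements. They are refined in turn, and $\omega=1/2$.
\end{remark}

\section{Order of Convergence}\label{s:order}

This section compares the true thresholds with orbits of $\Phi_{\pm\epsilon}$. In both comparisons, $\eta>0$ is a small tolerance, $U$ is the corresponding set in (H1), and the constants that multiply $\eta$ do not depend on it. By \eqref{dens}, the set $U$ contributes at most a fraction $C\eta$ to $N(t)$ and to $S(t)$. Sufficiently small cells that meet $I\setminus U$ are regular.

Let $\ut_\ell=\min_{m<\ell}t_m$. These numbers are positive by \eqref{rel}, and they tend to zero by Lemma~\ref{l:conv}. The first inequality below is the usual count for refinement by thresholding, which goes back to \cite{BS}.

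\begin{lemma}\label{l:upper}
We have
\[
n_\ell\le C\ut_\ell^{-2/3},\qquad e_\ell\le Cn_\ell^{-1/2},\qquad n_\ell\le2^{\omega_+\ell+o(\ell)} .
\]
\end{lemma}

\begin{proof}
Let $\ell$ be large. By Lemma~\ref{l:conv}, the parent $P$ of any $K\in\cK_\ell$ is small, and it was marked at a step so late that $\ut_\ell\le\xi_P\le(1+\eta)\zeta_P$. Put $t'=\ut_\ell/(1+\eta)^2$. We draw three conclusions from (H1) and (H2):
\begin{itemize}
\item For a.e.\ $x\in K\setminus U$, we have $w(x)(2h_K)^{3/2}\ge t'$, and hence $h_K\ge H_{t'}(x)$.
\item If $P$ is regular, then $h_K^{-1}\le C(w(x)/t')^{2/3}$ a.e.\ on $K$.
\item If $P$ is singular, then $h_P^s\ge ct'$. There are at most $C\log(1/t')$ such cells.
\end{itemize}
The number $n_\ell$ is the integral of the function equal to $h_K^{-1}$ on $K$, and $\sum\xi_K$ is the integral of the function equal to $\xi_K/h_K$ on $K$. Therefore, for large $\ell$,
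\begin{gather*}
n_\ell\le N(t')+C\eta(t')^{-2/3}+C\log(1/t')\le(1+C\eta)N(t'),\\
\sum_K\xi_K\ge(1-\eta)^2\int_{I\setminus U}wH_{t'}^{1/2}\,dx\ge(1-C\eta)S(t').
\end{gather*}
The first line proves the first claim. For the second, choose $m<\ell$ with $t_m=\ut_\ell$. By \eqref{rel},
\[
e_\ell\le e_m\le\sum_{K\in\cK_m}\xi_K=n_mt_m\le n_\ell\ut_\ell\le Cn_\ell^{-1/2}.
\]
Finally, let $\epsilon>0$ and take $\eta$ small. The bounds for $n_\ell$ and $\sum\xi_K$ give $t_\ell\ge\Phi_{-\epsilon}(\ut_\ell)$ for large $\ell$. Since $\Phi_{-\epsilon}(t)<t$, it follows that $\ut_{\ell+1}\ge\Phi_{-\epsilon}(\ut_\ell)$. Monotonicity and \eqref{orbit} yield $\ut_\ell\ge c_\epsilon Q^{-\omega(-\epsilon)\ell}$. Hence $n_\ell\le C_\epsilon2^{\omega(-\epsilon)\ell}$, and we let $\epsilon\to0$.
\end{proof}

The next lemma shows that average marking cannot avoid this growth, unless the singularity is strong enough to hold it back.

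\begin{lemma}\label{l:lower}
Let $0<\nu<\omega_-$ and $\nu\le2s$. Then, with constants depending on $\nu$,
\[
n_\ell\ge c\,2^{\nu\ell}\qquad\text{and}\qquad e_\ell\le C(\ell+1)2^{-\min\{s,\nu\}\ell}.
\]
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ with $\omega(\epsilon)\ge\nu$. For a small $\theta>0$, define
\[
T_0=\theta,\qquad T_{j+1}=\max\big\{\Phi_\epsilon(T_j),\ \theta Q^{-\nu(j+1)}\big\}.
\]
Then $T_j=\max_{0\le i\le j}\Phi_\epsilon^{j-i}(\theta Q^{-\nu i})$. By \eqref{orbit} and $\Phi_\epsilon(t)\ge t/Q$,
\begin{equation}\label{T}
\theta Q^{-\nu j}\le T_j\le\theta Q^{1-\nu j}\qquad\text{and}\qquad T_{j+1}\ge T_j/Q .
\end{equation}
Use Lemma~\ref{l:conv} to choose $L$ such that, from step $L$ on, all elements are small enough for Hypothesis~\ref{hyp} and satisfy $|\xi_K/\zeta_K-1|\le\eta$ and $\xi_K<\theta$. We show by induction that $t_{L+j}\le T_j$, provided that $\eta$ and $\theta$ are small. This is clear for $j=0$. Assume it for the indices $0,\dots,j$, and put $\ell=L+j+1$.

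To each $K\in\cK_\ell$ we assign an index $i\in\{0,\dots,j\}$ and a cell $P\in\cK_{L+i+1}$ such that
\begin{equation}\label{anc}
K\in D_{j-i}(P)\qquad\text{and}\qquad\zeta_P<T_i/(1-\eta).
\end{equation}
To do so, let $L+i$ be the last of the steps $L,\dots,L+j$ at which the element containing $K$ was not marked, and let $P$ be that element. If there is no such step, take $i=0$ and let $P$ be the element of $\cK_{L+1}$ containing $K$.

Suppose that $P$ is regular. By (H1), \eqref{T}, and \eqref{anc},
\[
w(x)h_K^{3/2}=Q^{i-j}w(x)h_P^{3/2}\le CT_j\qquad\text{a.e.\ on }K .
\]
For a.e.\ $x\in K\setminus U$, the left side is smaller than $T'=T_j/(1-\eta)^2$, so $h_K\le H_{T'}(x)$. The elements with regular $P$ cover $I\setminus U$. Integrating as in Lemma~\ref{l:upper}, we find
\begin{equation}\label{regular}
n_\ell\ge(1-C\eta)N(T')\qquad\text{and}\qquad\sum_{K:\ P\text{ regular}}\zeta_K\le(1+C\eta)S(T').
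\end{equation}

For each $i$, at most $2\,\#Z$ of the cells $P$ are singular. Theorem~\ref{t:omega} and the assumptions give $\nu/2\le\min\{s,1/3\}$. By (H3), \eqref{T}, and \eqref{anc},
\[
\sum_{K:\ P\text{ singular}}\zeta_K\le C\sum_{i=0}^jT_i^{2/3}2^{-\nu(j-i)/2}\le C\theta^{2/3}2^{-\nu j/2}\le C\theta^{1/3}S(T').
\]
Combining this with \eqref{regular} gives $t_\ell\le(1+C\eta+C\theta^{1/3})\Phi(T')$, where $C$ is independent of $j$, $\eta$, $\theta$, and $L$. For small $\eta$ and $\theta$, the right side is at most $\Phi_\epsilon(T_j)\le T_{j+1}$. This completes the induction.

The bound for $n_\ell$ follows from \eqref{regular} and \eqref{T}. For the error, \eqref{rel} gives $e_\ell^2\le C\sum\zeta_K^2$. The elements with regular $P$ have $\zeta_K\le CT_j$, so by \eqref{regular} they contribute at most $CT_j^{4/3}$ to this sum. For the others we use the second bound in (H3). Altogether,
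\[
e_\ell\le C2^{-\nu j}+C\sum_{i=0}^j2^{-\nu i}\,2^{-\min\{s,2/3\}(j-i)}\le C(j+1)2^{-\min\{s,\nu\}j}.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:main}
Assume Hypothesis~\ref{hyp}, and run aFEM with the indicator \eqref{xi} and the marking \eqref{mark}.
\begin{itemize}
\item[(i)] The error satisfies $e_\ell\le Cn_\ell^{-1/2}$.
\item[(ii)] If $\omega$ is stable, then $n_\ell=2^{\min\{\omega,2s\}\ell+o(\ell)}$, and the order is $\min\{1,\max\{1/2,s/\omega\}\}$.
\item[(iii)] If $s\le1/2$, then all limit points of $\log(1/e_\ell)/\log n_\ell$ lie between $\max\{1/2,3s/2\}$ and $\max\{1/2,2s\}$, whether or not $\omega$ is stable.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is in Lemma~\ref{l:upper}. Every cell of length $2^{-\ell}h_0$ lies in an element of $\cK_\ell$. Also, $\sum h_K^3\ge n_\ell^{-2}$. Thus \eqref{rel}, (H2), and (H4) give
\begin{equation}\label{elow}
e_\ell\ge2^{-s\ell-o(\ell)}\qquad\text{and}\qquad e_\ell\ge c\,n_\ell^{-1}.
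\end{equation}
Put $\nu_\pm=\min\{\omega_\pm,2s\}$. By (i) and \eqref{elow}, $n_\ell\le2^{2s\ell+o(\ell)}$. Lemmas~\ref{l:upper} and \ref{l:lower} now yield
\[
2^{\nu_-\ell-o(\ell)}\le n_\ell\le2^{\nu_+\ell+o(\ell)}\qquad\text{and}\qquad e_\ell\le2^{-\min\{s,\nu_-\}\ell+o(\ell)}.
\]
If $\nu_-=\nu_+$, the last bound matches \eqref{elow}, which proves (ii). If $s\le1/2$, then $s\le\nu_-$ by Theorem~\ref{t:omega}, so $e_\ell=2^{-s\ell+o(\ell)}$. The limit points then lie in $[s/\nu_+,s/\nu_-]$, and Theorem~\ref{t:omega} gives (iii).
\end{proof}

The loss disappears if the squares of the indicators are averaged.

\begin{proposition}\label{p:rms}
Assume Hypothesis~\ref{hyp}. If the threshold in \eqref{mark} is replaced by $t_\ell=(n_\ell^{-1}\sum_K\xi_K^2)^{1/2}$, then aFEM with the indicator \eqref{xi} satisfies $e_\ell\le Cn_\ell^{-1}$.
\end{proposition}

\begin{proof}
The largest indicator is still marked. The proof of $n_\ell\le C\ut_\ell^{-2/3}$ used no other property of the thresholds. With $t_m=\ut_\ell$, we get $e_\ell\le e_m\le n_m^{1/2}t_m\le Cn_\ell^{-1}$.
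\end{proof}

Since $n_{\ell+1}\le2n_\ell$, it follows that the best network with $n$ breakpoints has error $\mathcal O(n^{-1})$ for every problem satisfying Hypothesis~\ref{hyp}. This is the approximation property assumed in \cite[Proposition~2.1]{CDFH2}.

\section{Examples}\label{s:ex}

This section shows that the worst cases allowed by Theorem~\ref{t:main} occur. It then carries the order $3/4$ over to AdBN and to the projection-based indicator.

\subsection{Power Singularity}

Let $a=1$, let $r\ge0$ be any bounded function, and choose the data so that
\begin{equation}\label{power}
u(x)=x^\lambda-\lambda x,\qquad 1/2<\lambda<2,\quad\lambda\ne1 .
\end{equation}
The linear term makes $u'(1)=0$.

\begin{corollary}
For \eqref{power}, aFEM with \eqref{mark} and \eqref{xi} satisfies $e_\ell\asymp n_\ell^{-1/2}$ if $\lambda<3/4$. Its order is at most $2\lambda-1<1$ if $3/4\le\lambda<1$, and it is one if $\lambda\ge7/6$.
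\end{corollary}

\begin{proof}
The function $w$ is strictly monotone. Proposition~\ref{p:class} and Remark~\ref{r:stable} therefore apply, with $s=\lambda-1/2$. The last two claims follow from Theorems~\ref{t:omega} and \ref{t:main}. If $s<1/4$, we may take $\nu=2s$ in Lemma~\ref{l:lower}. The first element then gives $e_\ell\ge c2^{-s\ell}\ge cn_\ell^{-1/2}$, and Theorem~\ref{t:main}(i) gives the reverse bound.
\end{proof}

\subsection{Interface Problem}\label{s:interface}

For the interface problems of Proposition~\ref{p:class} with $\kappa\ge1/2$, we have $s=1/2$. Theorem~\ref{t:main} gives $e_\ell\le n_\ell^{-3/4+o(1)}$ for all of them, and the order $1/(2\omega)$ when $\omega$ is stable. The following distribution of materials is extremal.

\begin{lemma}\label{l:three}
Suppose that $-(au')'=1$ and that $a$ takes the values $4$, $2$, $1$ on sets of measure $5/12$, $4/12$, $3/12$, respectively. Then $\omega=2/3$, and $\omega$ is stable.
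\end{lemma}

\begin{proof}
Here $w=(12a)^{-1/2}$. Measure thresholds and indicators in units of $48^{-1/2}h_0^{3/2}$, and list the materials in the order $a=4,2,1$. The definitions give the following table.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c|c}
t & H_t/h_0 & \text{element counts} & wH_t^{3/2} & \Phi(t)\\ \hline
(2,\,2^{3/2}) & 1,\ 1,\ 1 & 5:4:3 & 1,\ 2^{1/2},\ 2 & (11+4\sqrt2)/12\approx1.3881\\
(1,\,2^{1/2}) & 1,\ \frac12,\ \frac12 & 5:8:6 & 1,\ 2^{-1},\ 2^{-1/2} & (9+3\sqrt2)/19\approx0.6970\\
(2^{-1},\,2^{-1/2}) & \frac12,\ \frac12,\ \frac14 & 10:8:12 & 2^{-3/2},\ 2^{-1},\ 2^{-2} & (14+5\sqrt2)/60\approx0.3512
\end{array}
\]
The first value of $\Phi$ lies in the second interval, and the second value lies in the third interval. Since $2^{-3/2}>0.3535$, the third value lies in $(2^{-2},2^{-3/2})$, which is $Q^{-2}$ times the first interval. Hence there is $t$ with $\Phi^3(t)=Q^{-2}t$, and $\Phi$ is constant near each point of its orbit. The claim follows from \eqref{orbit} and Remark~\ref{r:stable}.
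\end{proof}

In this cycle, the average always falls just below the middle one of the three indicator values. Each step therefore refines two materials out of three.

\begin{corollary}\label{c:interface}
Let $a=2$ on $(0,1/3)$, $a=1$ on $(1/3,7/12)$, and $a=4$ on $(7/12,1)$. Let $r\ge0$ be bounded, and choose the data so that $au'=1-x$; for $r=0$, this means $f=1$. If $n_0$ is not divisible by $3$, then aFEM with \eqref{mark} and \eqref{xi} has order $3/4$.
\end{corollary}

\begin{proof}
Both interfaces are rational and are not endpoints of cells, and the flux does not vanish there. Apply Proposition~\ref{p:class} with $\kappa=3/2$, Lemma~\ref{l:three}, and Theorem~\ref{t:main}(ii).
\end{proof}

\subsection{A Layered Medium for the AdBN Method}\label{s:adbn}

We recall what a dBN iteration does \cite[Section~5]{CDFH2}. It first solves for the linear parameters. Breakpoints at which $a$ is not differentiable, and those that fail a sign test on the Hessian, are held fixed. The others take a damped Newton step for the equations
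\begin{equation}\label{grad}
0=\frac{\partial J}{\partial b_i}=c_i\Big(p_\ell(b_i)-a(b_i)\,\frac{u_\ell'(b_i^-)+u_\ell'(b_i^+)}2\Big).
\end{equation}
Neurons that have left $I$, or whose $|c_i|$ is below a tolerance, are redistributed. For an asymptotic statement we set this tolerance to zero, meaning that a neuron in $I$ is redistributed only if $c_i=0$.

Let $r=0$ and $f=1$, and choose $\alpha$ and $\beta$ so that $au'=1-x$, where
\begin{equation}\label{layers}
a=\begin{cases}
4&\text{on }(1/8,1/2)\text{ and on }(2^{-j-1},2^{-j})\text{ for }j=4,6,8,\dots,\\
2&\text{on }(1/2,3/4)\text{ and on }(2^{-j-1},2^{-j})\text{ for }j=3,5,7,\dots,\\
1&\text{on }(3/4,1).
\end{cases}
\end{equation}
We refer to these intervals as layers.

\begin{theorem}\label{t:adbn}
Apply AdBN to this problem with the indicator \eqref{xi}, zero redistribution tolerance, and $h_0=2^{-k}$ for a sufficiently large $k$. For any number of inner dBN iterations, every $u_\ell$ is a local minimizer of $J$ with respect to all network parameters, and
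\[
e_\ell=n_\ell^{-3/4+o(1)} .
\]
With the root mean square threshold, the same method gives $e_\ell\le Cn_\ell^{-1}$.
\end{theorem}

\begin{proof}
Consider aFEM first. Take $Z=\{0\}$. A regular cell lies in one layer and has $\xi_K=\zeta_K=wh_K^{3/2}$, because $p_\ell$ and $p$ are affine with slope $-1$. For $K=[0,h]$, we have $\zeta_K\asymp\osc_K(1/a)\asymp h^{1/2}$, and the local errors on $D_m(K)$ sum to at most $Ch^{1/2}2^{-m/2}$. Thus Hypothesis~\ref{hyp} holds with $s=1/2$. The values $4,2,1$ are taken on sets of measure $\frac38+\frac1{24}$, $\frac14+\frac1{12}$, and $\frac14$, as in Lemma~\ref{l:three}. The two error estimates for aFEM follow from Theorem~\ref{t:main} and Proposition~\ref{p:rms}.

We next show that dBN does not change the aFEM meshes, for either threshold. The right endpoint and the midpoint of the first element are interfaces. Elements of equal length in the same layer have equal indicators and are marked together. By induction, the mesh is uniform in every layer to the right of the first element.

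Let $b_i$ lie inside a layer, between two elements of length $h$. By Lemma~\ref{l:ind}, $au_\ell'(b_i^\pm)=p_\ell(b_i)\mp h/2$. Hence \eqref{grad} holds and $c_i=-h/a(b_i)\ne0$.

Now let $b_i$ be an interface. Let $a_\pm$ be the one-sided values of $a$, and let $\bar a_\pm$ be its means on the two adjacent elements. Then $\bar a_\pm=a_\pm$, with one exception: on the first element, $\bar a_-$ is $8/3$ or $10/3$ and lies strictly between $a_-$ and $a_+$. By Lemma~\ref{l:ind} and $e_\ell\le e_0$, the function $g=p_\ell/a$ satisfies
\[
g(b_i^\pm)=\frac{p(b_i)}{a_\pm}+o(1),\qquad\text{while}\qquad u_\ell'(b_i^\pm)=\frac{p(b_i)}{\bar a_\pm}+o(1),
\]
as $h_0\to0$, uniformly in $i$ and $\ell$. Since $p(b_i)\ge1/4$, we get $c_i\ne0$ for small $h_0$. Moreover, on each side of $b_i$, the limit of $g$ is strictly closer to the slope of $u_\ell$ on that side than to the slope on the other side.

Thus no neuron is redistributed, the interface breakpoints are held fixed, and the Newton direction for the other breakpoints is zero. AdBN therefore coincides with aFEM.

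It remains to prove local minimality. For $v$ with $v(0)=\alpha$, the identity in the proof of Lemma~\ref{l:ind} gives
\[
2\big(J(v)-J(u_\ell)\big)\ge\int_0^1a(v'-g)^2\,dx-\int_0^1a(u_\ell'-g)^2\,dx .
\]
Let the parameters of $v$ be close to those of $u_\ell$. Move each displaced interface breakpoint of $v$ back to its interface, keeping all slopes. By the comparison above, this does not increase the first integral. That integral is then at least the sum of $\osc_K(g)^2$ over the new partition. The first element and the number of elements in each layer are the same as for $u_\ell$. Within a layer the sum equals $w^2\sum h_K^3$, which is smallest for equal spacing. Hence $J(v)\ge J(u_\ell)$.
\end{proof}

\subsection{The Projection-Based Indicator}\label{s:proj}

Let $G$ be the $L^2$ projection onto the continuous piecewise linear functions on $\cK_\ell$. Denote by $\tilde\xi_K$ the indicator \eqref{zz} with $\hat p=G(au_\ell')$. It depends on the neighboring elements, so Theorem~\ref{t:main} does not apply to it. The cycle of Lemma~\ref{l:three} nevertheless persists, as shown in Appendix~\ref{s:app}.

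\begin{theorem}\label{t:proj}
Let $r=0$ and $f=1$, and let $a=4,2,1$ on $(0,5/12)$, $(5/12,3/4)$, $(3/4,1)$, respectively. Choose the boundary data so that $au'=5/12+\delta-x$. If $\delta>0$ is small enough and $h_0=2^{-k}$ is small enough in terms of $\delta$ and $\gamma$, then aFEM with the indicator $\tilde\xi_K$ and average marking satisfies $e_\ell\asymp n_\ell^{-3/4}$.
\end{theorem}

\section{Discussion and Conclusion}

Average marking balances the plain sum of the indicators, while the error is governed by the sum of their squares. For the problems of Proposition~\ref{p:class} and the equilibrated flux indicator, this mismatch costs aFEM at most half an order, and at most a quarter of an order when the only singularities are interfaces. Both losses occur. Theorem~\ref{t:adbn} shows that the assumptions on the coefficients in \cite{CDFH2}, together with the approximation property, do not guarantee order one for AdBN with this indicator, even if every inner iteration ends at a local minimizer. Averaging the squared indicators costs no more and removes the loss in these cases.

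The results are asymptotic. The margins in the three-material cycle are small, so large $n$ may be needed before the order $3/4$ becomes visible. The smooth test problems of \cite{CDFH2} have inflection points and lie outside our class, and we make no claim about the orders measured there. For the projection-based indicator we have proved an example for aFEM, but neither a general formula nor a statement about AdBN.

\appendix
\section{Proof for the Projection-Based Indicator}\label{s:app}

We prove Theorem~\ref{t:proj}. Until the last paragraph, constants are independent of $\delta$, $h_0$, and $\ell$.

\subsection{Local Estimates}

We use the classical decay of spline projections \cite{Dem}. Suppose that $v$ is orthogonal to all hat functions whose nodes are fewer than $m$ elements away from $K$. Then, on any partition,
\begin{equation}\label{decay}
\|Gv\|_{L^q(K)}\le C2^{-m}\|v\|_{L^q(I)},\qquad q=2,\infty .
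\end{equation}
Indeed, the mass matrix of the hat functions is $D(\mathrm{Id}+B)$, where $D$ is its diagonal and $B$ is tri-diagonal and non-negative with row sums $1/2$. The matrix $B$ is self-adjoint for the $D$-weighted inner product. Its norm is thus $1/2$ in both the maximum norm and the weighted norm, and the Neumann series gives \eqref{decay}.

Put $\rho=p_\ell-au_\ell'$. Since $p_\ell$ is affine, $G(au_\ell')=p_\ell-G\rho$, and
\[
\tilde\xi_K^2=\|a^{-1/2}(\rho-G\rho)\|_{L^2(K)}^2+h_K^2\|(G\rho)'\|_{L^2(K)}^2 .
\]
The function $\rho$ has mean zero on $K$, so $\|\rho\|_{L^2(K)}\le\|\rho-G\rho\|_{L^2(K)}+Ch_K\|(G\rho)'\|_{L^2(K)}$. With the inverse inequality, we obtain
\begin{equation}\label{compare}
\tilde\xi_K\ge c\,\xi_K\qquad\text{and}\qquad|\tilde\xi_K-\xi_K|\le C\|G\rho\|_{L^2(K)} .
\end{equation}
The point $3/4$ is a node, and $5/12$ divides its element $K_*$ in the ratio $1:2$. By \eqref{pert}, $p_\ell\asymp\delta$ on $K_*$ if $h_0$ is small in terms of $\delta$ and $\gamma$. Hence $|\rho|\le C\delta$ on $K_*$, and $\xi_{K_*}\asymp\zeta_{K_*}\asymp\delta h_{K_*}^{1/2}$.

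On any other element, with midpoint $x_K$, we have $\rho=x_K-x$ and $\xi_K=wh_K^{3/2}$. In particular, $\rho$ is orthogonal to the hat function at a node between two such elements of equal length. Let $m_K$ be the number of elements between $K$ and $K_*$, and let $h_{\max}$ be the largest element length. Applying \eqref{decay} separately to the parts of $\rho$ on and off $K_*$ gives
\begin{equation}\label{two}
\tilde\xi_K\le Ch_K^{1/2}\big(h_{\max}+2^{-m_K}\big)\qquad\text{and}\qquad
\tilde\xi_K\le Ch_{\max}^{3/2}+C2^{-m_K}\delta h_{K_*}^{1/2}.
\end{equation}

\subsection{Persistence of the Cycle}

For $\ell=3j+i$ with $i\in\{0,1,2\}$, define the \emph{reference length} in each material as $4^{-j}H_t$, with $H_t$ taken from row $i+1$ of the table in Lemma~\ref{l:three}. Let $t_\ell^*=8^{-j}\Phi(t)$ be the corresponding average. With $\bar h_\ell=2^{-2\ell/3}h_0$, the reference lengths are $\asymp\bar h_\ell$, and $t_\ell^*\asymp\bar h_\ell^{3/2}$.

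Let $U_\ell$ be the neighborhood of $\{0,5/12,3/4,1\}$ of radius $\sum_{m\le\ell}\bar h_m^{1/2}$. Their union $U$ has measure at most $Ch_0^{1/2}$. We prove by induction on $\ell$ that the elements of $\cK_\ell$ meeting $I\setminus U_\ell$ have the reference length, and that $t_m^*/2\le t_m\le2t_m^*$ for $m<\ell$. This holds for $\ell=0$. Assume that it holds for $\ell$.

First, $K_*$ was marked at every step $m<\ell$. This follows successively from \eqref{compare}, because $c\delta(2^{-m}h_0)^{1/2}\ge2t_m^*$ when $h_0/\delta$ is small. Also by \eqref{compare}, an element left unmarked at step $m$ has length at most $C\bar h_m$. Marked elements are halved, so $h_{\max}\le C\bar h_m$ at every step $m\le\ell$.

Second, we bound the contribution of $U$. By the first inequality in \eqref{two}, an element marked at step $m<\ell$ has either $m_K\le\log_2(1/\bar h_m)$ or $h_K\ge c\bar h_m$. Thus at most $Ch_0^{1/2}/\bar h_m$ marked elements meet $U$. Summing over $m$ shows that at most $Ch_0^{1/2}/\bar h_\ell$ elements of $\cK_\ell$ meet $U$. By the second inequality in \eqref{two}, their indicators sum to at most $C(h_0^{1/2}+\delta)\bar h_\ell^{1/2}$.

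Third, let $K\in\cK_\ell$ meet $I\setminus U_{\ell+1}$. On each side of $K$ there are at least $c\bar h_\ell^{-1/2}$ consecutive elements of the same length in the same material. Since $\|\rho\|_{L^\infty(I)}\le C$, \eqref{decay} and \eqref{compare} give $\tilde\xi_K=(1+\mathcal O(h_0))\,wh_K^{3/2}$.

The last two paragraphs imply that $t_\ell=(1+\mathcal O(h_0^{1/2}+\delta))\,t_\ell^*$. In each row of the table, the average lies strictly between the smallest and the middle indicator. For small $\delta$ and $h_0$, the elements meeting $I\setminus U_{\ell+1}$ are therefore marked exactly as in the table. This completes the induction.

Consequently, $n_\ell\asymp2^{2\ell/3}$, with constants that now depend on $\delta$ and $h_0$. By \eqref{rel},
\[
c\,2^{-\ell}\le\zeta_{K_*}^2\le e_\ell^2\le\xi_{K_*}^2+Ch_{\max}^2\le C2^{-\ell}.
\]
Hence $e_\ell\asymp n_\ell^{-3/4}$, which proves Theorem~\ref{t:proj}.\qed

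\end{document}
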